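\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}

\title{Unit and explosive roots of stationary augmented\\
double autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for the augmented double autoregressive (ADAR) model needs strictly
stationary data, but it does not need a stable conditional mean. This paper asks
which unstable roots a stationary ADAR model can have when its i.i.d.\ innovations
have zero mean, unit variance and a bounded density. Unit roots turn out to be
unrestricted. Every finite collection of them that is closed under conjugation,
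with any frequencies and multiplicities, can be completed by stable roots to give a
stationary ADAR$(p,2)$ model whose first volatility coefficient is null. Explosive
roots obey a restriction that does not weaken as the orders grow: one of their
normalized inverse power sums must exceed, in absolute value, a constant depending
only on the innovation law. The largest common log-modulus of $m$ conjugate pairs of
roots is shown to be of order $1/m$ at equally spaced frequencies. At independent
uniform frequencies it lies, with high probability, between two exponentially small
functions of $m$.
\end{abstract}

\section{Introduction}

A time series can be stationary although its conditional mean has a unit root,
provided that its volatility increases with its level. A convenient setting for
this effect is the augmented double autoregressive (ADAR) model of order $(p,q)$ in
\cite{jlz}, given by
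\begin{equation}\label{adar}
\phi(B)y_t=u+\eta_t\sqrt{\omega+\sum_{i=1}^q\alpha_iy_{t-i}^2},
\qquad \phi(z)=1-\sum_{i=1}^p\phi_iz^i=\prod_{j=1}^p(1-\lambda_jz).
\end{equation}
Here $B$ is the backshift operator, $u,\phi_i\in\R$, $\omega>0$, $\alpha_i\ge0$,
and the $\eta_t$ are independent and identically distributed (i.i.d.), with
$\eta_t$ independent of $\{y_s:s<t\}$. We call the $\lambda_j$ the \emph{roots} of
$\phi$. A root is stable, unit or explosive according as its modulus is less than,
equal to or greater than one. Model (\ref{adar}) extends the double autoregressive
model of \cite{ling04,ling07} by allowing $p\ne q$ and null volatility coefficients.

The self-weighted inference of \cite{jlz} needs no moment of $y_t$, so its scope is
the stationarity region. Their Figure 1 draws this region for $p=q=1$ and normal
innovations, and it extends beyond $|\phi_1|=1$. This raises a question about the
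augmented model. \emph{When the orders are free and volatility coefficients may
vanish, which unit and explosive roots are compatible with stationarity?}

For $p=q=1$ and normal innovations, stationarity holds if and only if
$E\log|\phi_1+\sqrt{\alpha_1}\eta_t|<0$, which permits $|\phi_1|$ up to about
$1.28$; see \cite{bk} and \cite{cll}. Interleaving independent copies gives models
with the simple seasonal roots of $1\pm z^s$. For higher orders, \cite{cp} and
\cite{ling07} express stationarity through a Lyapunov exponent, and the latter
notes that unit and explosive roots are allowed. That exponent has no closed form
in general, and it does not reveal which roots occur. Volatility-induced
stationarity has also been studied for diffusions by \cite{chls} and for vector
autoregressions of reduced rank by \cite{nr}. Related problems arise in control
theory. \cite{acw} stabilize linear differential systems by noise in the
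coefficient matrix, \cite{rs} obtain logarithmic and moment thresholds for scalar
systems with a random gain, and \cite{elia} and \cite{acr} treat vector systems in
mean square. Mean-square theory gives nothing here, since a martingale difference
cannot lower a second moment. We know of no earlier stationary model of the form
(\ref{adar}) with a repeated unit root.

We give three results, all for standardized innovations with a bounded density.
First, every pattern of unit roots occurs. It suffices to use the volatility
$\sqrt{\omega+\alpha y_{t-2}^2}$ with a suitable $\alpha$, and to add suitable
stable roots to the mean. Thus a single volatility term at a fixed lag can offset
integration of any order together with any finite number of cycles, whose
frequencies may be irrational. The construction uses both features of the augmented
model, since $p$ is large, $q=2$ and $\alpha_1=0$. The added stable roots are
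indispensable when there are more than two unit roots.

Second, explosive roots must show a trace of seasonality. For any stationary model,
some average of the numbers $\mathrm{Re}\,\lambda_j^{-t}$, taken over the explosive
roots at a common lag $t\ge1$, exceeds a positive constant in absolute value. The
constant is free of the orders and of the number of roots, and the result holds for
every predictable volatility.

Third, we study how far $m$ conjugate pairs of roots can be moved outside the unit
circle. The attainable log-modulus is positive for all frequencies. It is of order
$1/m$ for equally spaced frequencies, but for typical frequencies it is bounded on
both sides by exponentially small functions of $m$.

Section \ref{s:unit} treats unit roots, Section \ref{s:expl} gives the restriction
on explosive roots, and Section \ref{s:rate} derives the attainable growth rates.
The theorems are proved in Appendix \ref{a:thm}, using lemmas proved in Appendix
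\ref{a:lem}.

The following conventions are used. A real polynomial $f$ with $f(0)=1$ is
\emph{stable} if it has no zero in $|z|\le1$. It is a \emph{unit-root polynomial}
if it is nonconstant and all its zeros lie on $|z|=1$. Its roots are always the
reciprocals of its zeros. For $a(z)=\sum_{j\ge0}a_jz^j$ and $0<\delta<1$, put
$|a|_\delta=\sum_j|a_j|^\delta$, so that $|a+b|_\delta\le|a|_\delta+|b|_\delta$ and
$|ab|_\delta\le|a|_\delta|b|_\delta$. We write $x^-=\max(-x,0)$ and
$\log^-x=(\log x)^-$, and $\eta$ is a copy of $\eta_t$. Stationary always means
strictly stationary.

\section{Stationary models with unit roots}\label{s:unit}

Only one assumption is needed.

\begin{ass}\label{ass}
$E\eta=0$, $E\eta^2=1$, and $\eta$ has a bounded density.
\end{ass}

Symmetry is not required, so the normal, Student and skewed Student innovations
considered in \cite{jlz} are all covered. Our first main result is the following.

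\begin{thm}\label{t:unit}
Let Assumption \ref{ass} hold. Let $g$ be a unit-root polynomial, $\ell$ a positive
integer and $\delta\in(0,1)$. Assume one of the following:

$\mathrm{(a)}$ $\ell$ is even;

$\mathrm{(b)}$ every root of $g$ is a root of unity of odd order;

$\mathrm{(c)}$ $g(-1)\ne0$, and the distinct non-real roots of $g$ are
$e^{\pm i\theta_1},\dots,e^{\pm i\theta_m}$, where $(\theta_1,\dots,\theta_m)$ lies
outside a certain Lebesgue null subset of $(0,\pi)^m$ that depends only on $m$.

\noindent Then there exist a stable polynomial $h$ and constants $\alpha>0$ and
$\rho_0>1$ such that, for all $u\in\R$, $\omega>0$ and $\rho\in[1,\rho_0]$, the
model
\begin{equation}\label{single}
g(\rho B)h(B)y_t=u+\eta_t\sqrt{\omega+\alpha y_{t-\ell}^2}
\end{equation}
has a stationary and ergodic solution with $E|y_t|^\delta<\infty$.
\end{thm}

With $\rho=1$, the unstable roots of (\ref{single}) are exactly those of $g$,
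multiplicities included. Case (a) with $\ell=2$ applies to every $g$, for example
to the airline polynomial $(1-z)(1-z^{12})$. Case (b) shows that a stationary
ADAR$(p,1)$ model can contain the factor $(1-B)^d$ for any $d$.

As an illustration, consider a random walk that extrapolates its last $n$
increments:
\begin{equation}\label{example}
y_t=y_{t-1}+\frac{y_{t-1}-y_{t-n-1}}{n}+\eta_t\sqrt{\omega+\alpha y_{t-1}^2}.
\end{equation}
Its mean polynomial is $(1-z)(1-n^{-1}\sum_{i=1}^nz^i)$, which has a double root at
one. By subadditivity, the recursion started at zero has bounded moments of order
$\delta$ whenever $\max_\pm E|1\pm\sqrt\alpha\,\eta|^\delta+2n^{-\delta}<1$. This
holds for small $\alpha$ and then large $n$ by Lemma \ref{l:scalar}(i), and Lemma
\ref{l:exist} yields a stationary solution.

The general construction has three ingredients. Diophantine approximation supplies
a long period $s$ at which all the prescribed roots are nearly seasonal, so that
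some multiple of $g$ is close to $1-z^s$. This multiple could be stabilized by a
volatility term at lag $s$, but only lag $\ell$ is available. We therefore add a
stable factor to the mean which makes lag $\ell$ act like lag $s$ on $s$-periodic
sequences. Finally, a martingale estimate shows that the error caused by this
substitution is harmless when $\alpha$ is small, with constants that do not depend
on $s$.

Several of our necessary conditions hold for the wider class of models
\begin{equation}\label{general}
\phi(B)y_t=u+\sigma_t\eta_t.
\end{equation}
Here $\{y_t\}$ is adapted to a filtration $\{\F_t\}$, $\sigma_t\in(0,\infty)$ is
$\F_{t-1}$-measurable, and $\eta_t$ is independent of $\F_{t-1}$. This class
contains the ADAR and AR-GARCH models. The next theorem shows that two features of
Theorem \ref{t:unit} cannot be removed.

\begin{thm}\label{t:sharp}
Let Assumption \ref{ass} hold.

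$\mathrm{(i)}$ If $\phi$ has a unit or explosive root, every stationary solution of
(\ref{general}) has $E|y_t|=\infty$.

$\mathrm{(ii)}$ If $\phi$ is a unit-root polynomial of degree $p>q$, model
(\ref{adar}) has no stationary solution.
\end{thm}

By (i), the range $\delta<1$ is optimal. By (ii), one cannot take $h=1$ when
$\deg g>\ell$. For instance, $(1-B)^2y_t=\eta_t\sqrt{\omega+\alpha y_{t-1}^2}$ is
never stationary, although (\ref{example}) has the same unit roots and the same
volatility. Unlike in a linear autoregression, the stable roots help to decide
whether the model is stationary.

Theorem \ref{t:unit} also bears on inference. Suppose in addition that
$E\eta^4<\infty$. Then the ergodic solutions of (\ref{single}) meet Assumptions
2.1--2.4 of \cite{jlz}, with their weight (2.4) and a large enough parameter space.
By their Theorem 2.1 and equation (2.6), the self-weighted estimator of the mean
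coefficients is $\sqrt n$-consistent and asymptotically normal. Hence every
unit-root hypothesis contains ADAR models with Gaussian asymptotics, in contrast to
the Brownian functionals that \cite{cw} obtain for least squares under constant
volatility.

The theorem is an existence result, and the order $p$ given by its proof can be
very large. We do not know whether a stationary ADAR$(p,1)$ model can have both $1$
and $-1$ as roots.

\section{A restriction on explosive roots}\label{s:expl}

Theorem \ref{t:unit} moves any pattern of unit roots slightly outside the circle,
by exploiting an approximate common period. The next result shows that some
periodicity is unavoidable, whatever the volatility. Define
\begin{equation}\label{constants}
C_0=\sup_{a\in\R}E\log^-|1+a\eta|,\qquad
c_0=\tfrac13E\log(1+\eta^2),\qquad
c_*=\tfrac14c_0^2e^{-C_0}.
\end{equation}
By Lemma \ref{l:scalar}(ii), $C_0$ is finite, so that $0<c_*<1$.

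\begin{thm}\label{t:power}
Let Assumption \ref{ass} hold, and let (\ref{general}) have a stationary solution.
Then, for any explosive roots $\lambda_1,\dots,\lambda_m$ of $\phi$ and any weights
$w_j\ge0$ with sum one,
\begin{equation}\label{power}
\max_{t\ge1}\Big|\sum_{j=1}^mw_j\,\mathrm{Re}\,\lambda_j^{-t}\Big|>c_*.
\end{equation}
\end{thm}

The point of (\ref{power}) is that $c_*$ does not depend on $m$. If
$\lambda_j=\rho e^{i\theta_j}$, it gives an integer $t$ with
\begin{equation}\label{period}
1\le t<\frac{\log(1/c_*)}{\log\rho}
\qquad\text{and}\qquad
\Big|\frac1m\sum_{j=1}^m\cos(t\theta_j)\Big|>c_*.
\end{equation}
For unrelated frequencies, the average in (\ref{period}) is typically of order
$m^{-1/2}$. So the cycles must come partly back into phase before they have grown
by the fixed factor $1/c_*$.

The proof starts from a familiar fact about martingales in Euclidean space, used
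for example by \cite{pps}: noise that is nearly orthogonal to the current state
increases the expected log-norm. The difficulty is that the volatility may be large
only at those times when the state is aligned with the noise. We handle this with a
non-Euclidean norm that discounts all future noise directions in advance.

\section{Attainable growth rates}\label{s:rate}

Fix $\theta=(\theta_1,\dots,\theta_m)\in(0,\pi)^m$. Consider the values $\rho\ge1$
for which some stationary model has all of
$\rho e^{\pm i\theta_1},\dots,\rho e^{\pm i\theta_m}$ among its roots, with no
restriction on its orders or its other roots. Let $\overline R(\theta)$ be the
supremum of $\log\rho$ over the models (\ref{general}). Let $\underline R(\theta)$
be the supremum over the ADAR models with exactly one non-null $\alpha_i$. The
supremum over all ADAR models lies between these two.

\begin{thm}\label{t:rate}
Let Assumption \ref{ass} hold. There are constants $c,C>0$, depending only on the
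law of $\eta$, such that the following statements hold for every $m\ge1$.

$\mathrm{(i)}$ $\underline R(\theta)>0$ for every $\theta\in(0,\pi)^m$.

$\mathrm{(ii)}$ If $\theta_j=(2j-1)\pi/(2m)$ for $j=1,\dots,m$, then
\[
c/m\le\underline R(\theta)\le\overline R(\theta)\le C/m.
\]

$\mathrm{(iii)}$ If $\theta_1,\dots,\theta_m$ are independent and uniform on
$(0,\pi)$, then, with probability at least $1-3e^{-cm}$,
\[
e^{-Cm}\le\underline R(\theta)\le\overline R(\theta)\le Ce^{-cm}.
\]
\end{thm}

In the single-input mean-square theory of \cite{elia}, stabilizability depends on
the unstable roots only through the product of their moduli. Theorem \ref{t:rate}
shows that strict stationarity depends heavily on their arguments. The largest
attainable product $\rho^{2m}$ stays away from one in case (ii), whereas it tends
to one exponentially fast in case (iii). In both cases, a single well-placed
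volatility coefficient gives a bound of the same form as the best predictable
volatility. The constants have not been optimized, and the exact exponent in (iii)
is left open.

\appendix
\section{Proofs of theorems}\label{a:thm}

\subsection*{Proof of Theorem \ref{t:unit}}

Let $\lambda_1,\dots,\lambda_k$ be the distinct roots of $g$.

First, we show that there are $\beta>0$ and an infinite set $\mathcal S$ of
positive integers, all odd in cases (b) and (c), such that
\begin{equation}\label{dioph}
\max_{j\le k}|\lambda_j^s-1|\le s^{-\beta},\qquad s\in\mathcal S.
\end{equation}
If all $\lambda_j$ are roots of unity, take the odd multiples of the least common
multiple of their orders. This settles (b) and part of (a). In the rest of case
(a), Dirichlet's theorem gives, for each integer $Q\ge2$, some $s\le Q^k$ with
$\max_j|\lambda_j^s-1|\le2\pi/Q\le2\pi s^{-1/k}$. These $s$ tend to infinity with
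$Q$, so $\beta=1/(2k)$ works. For (c), apply Lemma \ref{l:dense} to $2\theta$ with
$L=2^n$, and use the Borel--Cantelli lemma. For almost every $\theta$ and all large
$n$, there is $t\le L^{3m}$ with
$\max_j|e^{2it\theta_j}-e^{-i\theta_j}|\le2\pi/L$. The odd number
$s=2t+1\le3L^{3m}$ then satisfies $\max_j|\lambda_j^s-1|\le2\pi/L$. These $s$ tend
to infinity when $\theta_1/\pi$ is irrational, so $\beta=1/(4m)$ works.

Second, we choose $h$ and $\alpha$. Increasing $\delta$ strengthens the conclusion,
so we may assume that
\begin{equation}\label{delta}
(1-\delta)(1+4/\delta)<\beta\delta.
\end{equation}
For each large $s\in\mathcal S$, Lemma \ref{l:approx} gives a stable polynomial
$h_0$ with
\[
|1-z^s-gh_0|_\delta\le3ks^{1-\delta-\beta\delta},
\]
and Lemma \ref{l:delay} gives $P$ and $r$ with
\[
z^\ell e^{P(z)}=z^s+(1-z^s)r(z),\qquad |r|_\delta=O(s^{1-\delta}\log s).
\]
Take $N_0$ and $\kappa$ from Lemma \ref{l:stab}, and let $N$ be the least integer
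with $N\ge N_0$ and $N^{-\delta/2}|r|_\delta\le\kappa$. Then
$N^2=O\{(s^{1-\delta}\log s)^{4/\delta}\}$. By (\ref{delta}),
$N^2|1-z^s-gh_0|_\delta\to0$ along $\mathcal S$. Fix an $s$ for which this quantity
is less than $\kappa/2$. By continuity, there is $\rho_0>1$ such that
\[
\psi(z):=1-z^s-g(\rho z)h_0(z)
\quad\text{satisfies}\quad N^2|\psi|_\delta\le\kappa/2
\quad\text{for all }\rho\in[1,\rho_0].
\]
The Taylor polynomials of $e^{-P}$ converge uniformly on $|z|\le2$. Hence they are
eventually free of zeros there, and their reciprocals converge uniformly to $e^P$.
By Cauchy's estimates, one of them, say $h_1$, is stable and such that
\[
\chi(z):=z^\ell\{1/h_1(z)-e^{P(z)}\}
\quad\text{satisfies}\quad N^2|\chi|_\delta\le\kappa/2.
\]
Set $h=h_0h_1$ and $\alpha=1/N$.

Third, run (\ref{single}) for $t\ge1$, with $y_t=0$ for $t\le0$, and put
$x_t=h_1(B)y_t$. For $t\ge1$,
\begin{align*}
x_t&=u+x_{t-s}+\psi(B)x_t+\eta_t\sqrt{\omega+y_{t-\ell}^2/N},\\
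y_{t-\ell}&=B^\ell h_1(B)^{-1}x_t=x_{t-s}+r(B)(1-B^s)x_t+\chi(B)x_t.
\end{align*}
Lemma \ref{l:stab} gives $\sup_tE|x_t|^\delta<\infty$. Since $h_1$ is stable,
$\sup_tE|y_t|^\delta\le|1/h_1|_\delta\sup_tE|x_t|^\delta<\infty$, and Lemma
\ref{l:exist} finishes the proof. \hfill$\square$

\subsection*{Proof of Theorem \ref{t:sharp}}

(i) Suppose that $E|y_t|<\infty$, and write $\phi(z)=(1-\lambda z)\tilde\phi(z)$
with $|\lambda|\ge1$. Then $\sigma_t\eta_t$ is integrable with zero conditional
mean, and $X_t=\tilde\phi(B)(y_t-Ey_t)$ satisfies
$X_t=\lambda X_{t-1}+\sigma_t\eta_t$. By Jensen's inequality,
$E(|X_1|\mid\F_0)\ge|X_0|$, so $|X_1|=|X_0|$ a.s.\ by Lemma \ref{l:sub}. Given
$\F_0$, this equation holds for at most two values of $\eta_1$, which contradicts
Assumption \ref{ass}.

(ii) Let $Y_t=(y_t,\dots,y_{t-p+1})$ be stationary. It has a density $f$, because
each $y_t$ has a conditional density given the past. We have
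$Y_t=T_{\eta_t}(Y_{t-1})$, where
\[
T_a(x)=\Big(u+\sum_{i=1}^p\phi_ix_i+a\,\sigma(x_1,\dots,x_q),\,
x_1,\dots,x_{p-1}\Big),\qquad
\sigma^2(x_1,\dots,x_q)=\omega+\sum_{i=1}^q\alpha_ix_i^2.
\]
Since $|\phi_p|=1$ and $q<p$, each $T_a$ is a bijection preserving Lebesgue
measure. Thus $f=E(f\circ T_\eta^{-1})$ almost everywhere. For
$F(v)=\sqrt{1+v^2}-1$, Jensen's inequality gives
$F(f)\le EF(f\circ T_\eta^{-1})$, and the two sides have the same finite integral.
By strict convexity and Fubini's theorem, there are $a\ne a'$ such that both $T_a$
and $T_{a'}$ preserve the law of $Y_t$. So does $T_a\circ T_{a'}^{-1}$, which adds
$(a-a')\sigma(x_2,\dots,x_{q+1})$ to $x_1$ and fixes the other coordinates. Every
orbit of this map tends to infinity, so it preserves no probability measure. This
is a contradiction. \hfill$\square$

\subsection*{Proof of Theorem \ref{t:power}}

Discard the roots with $w_j=0$. Regard $\mathbb C^m$ as a real Hilbert space with
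$\langle x,x'\rangle=\sum_jw_j\mathrm{Re}(x_j\overline{x_j'})$ and norm
$\|\cdot\|$. Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $b=(1,\dots,1)$,
so that $\|A^{-1}\|\le1$ and $\|b\|=1$. With
$\phi^{(j)}(z)=\phi(z)/(1-\lambda_jz)$, the vector $X_t$ with coordinates
$\phi^{(j)}(B)y_t-u/(1-\lambda_j)$ is stationary and satisfies
\[
X_t=AX_{t-1}+\sigma_t\eta_tb.
\]
In particular, $X_t\ne0$ a.s.

Suppose that (\ref{power}) fails, that is, $|\langle b,A^{-t}b\rangle|\le c_*$ for
all $t\ge1$. Then $b$ belongs to the compact symmetric set
\[
\mathcal D=\{v:\ \|v\|\le1,\ |\langle v,A^{-t}b\rangle|\le c_*
\text{ for all }t\ge1\}.
\]
Put $\varepsilon=c_0e^{-C_0}/2$, and define
\[
M(x)=\max_{v\in\mathcal D}\langle v,x\rangle,\qquad
W(x)=M(x)^2+\varepsilon^2\|x\|^2.
\]
Note that $M$ is a seminorm. We claim that, for all $x\ne0$ and $\sigma>0$, the
variable $D=\log\{W(Ax+\sigma\eta b)/W(x)\}$ satisfies
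\begin{equation}\label{drift}
ED\ge0\qquad\text{and}\qquad ED^-\le2C_0-\log(1-c_0^2).
\end{equation}
By homogeneity, we may take $W(x)=1$. Let $\xi=\langle b,Ax\rangle$.

Assume first that $|\xi|\ge e^{C_0}$. Since $\pm b\in\mathcal D$,
\[
W(Ax+\sigma\eta b)\ge(\xi+\sigma\eta)^2\ge e^{2C_0}(1+\sigma\eta/\xi)^2,
\]
and (\ref{drift}) follows from the definition of $C_0$.

Assume next that $|\xi|<e^{C_0}$. Choose $v\in\mathcal D$ with
$\langle v,x\rangle=M(x)$, and let $v'=(A^{-1})^*v$, where the star denotes the
adjoint. Then $\|v'\|\le1$ and
$\langle v',A^{-t}b\rangle=\langle v,A^{-t-1}b\rangle$ for $t\ge0$. Hence
$v'\in\mathcal D$ and $|\langle v',b\rangle|\le c_*$, while
$\langle v',Ax\rangle=M(x)$. It follows that, for real $\tau$,
\[
W(Ax+\tau b)\ge\{M(x)+\tau\langle v',b\rangle\}^2+\varepsilon^2\|Ax+\tau b\|^2
=:q_0+2q_1\tau+q_2\tau^2.
\]
Here $q_0\ge W(x)=1$, $q_2\ge\varepsilon^2$ and
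$|q_1|\le c_*+\varepsilon^2e^{C_0}$. Therefore $c=q_1/\sqrt{q_0q_2}$ satisfies
\[
|c|\le c_*/\varepsilon+\varepsilon e^{C_0}=c_0.
\]
With $a=\sigma\sqrt{q_2/q_0}$, we obtain
$W(Ax+\sigma\eta b)\ge1+2ca\eta+a^2\eta^2\ge1-c_0^2$. Now (\ref{drift}) follows
from Lemma \ref{l:scalar}(iii).

By (\ref{drift}), Lemma \ref{l:sub} applies to $V_t=\log W(X_t)$, and it gives
$W(AX_0+\sigma_1\eta_1b)=W(X_0)$ a.s. But $\tau\mapsto W(AX_0+\tau b)$ is strictly
convex, so it takes each value at most twice. This contradicts Assumption
\ref{ass}. \hfill$\square$

\subsection*{Proof of Theorem \ref{t:rate}}

Take $N_0$ and $\kappa$ from Lemma \ref{l:stab} with $\delta=1/2$, and put
$\kappa_0=\kappa/N_0^2$. By that lemma with $r=\chi=0$ and by Lemma \ref{l:exist},
the model
\begin{equation}\label{seasonal}
\{1-B^s-\psi(B)\}y_t=\eta_t\sqrt{1+y_{t-s}^2/N_0}
\end{equation}
has a stationary solution for every $s\ge1$ and every real polynomial $\psi$ with
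$\psi(0)=0$ and $|\psi|_{1/2}\le\kappa_0$.

(i) Apply Theorem \ref{t:unit} with $\ell=2$ and
$g(z)=\prod_j(1-2z\cos\theta_j+z^2)$.

(ii) Take $s=4m$ and $\psi(z)=\kappa_0^2z^s$ in (\ref{seasonal}). Since
$e^{is\theta_j}=1$, this gives $\underline R(\theta)\ge\log(1+\kappa_0^2)/(4m)$. On
the other hand, $\sum_j\cos(t\theta_j)=0$ for $0<t<2m$, so (\ref{period}) gives
$\overline R(\theta)\le\log(1/c_*)/(2m)$.

(iii) We begin with the upper bound. For each $t\ge1$, the variables
$\cos(t\theta_j)$ are independent, centred and bounded by one. By Hoeffding's
inequality, their average exceeds $c_*$ in absolute value with probability at most
$2e^{-c_*^2m/2}$. Outside an event of probability $2e^{-c_*^2m/4}$, this happens
for no $t\le e^{c_*^2m/4}$. Then (\ref{period}) gives
\[
\overline R(\theta)\le\log(1/c_*)\,e^{-c_*^2m/4}.
\]

For the lower bound, fix $\epsilon\in(0,1)$ with
$2\sum_{n\ge1}\epsilon^{n/2}\le\kappa_0$, and an integer $L\ge4\pi/\epsilon$. Put
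\[
T=L^{3m},\qquad \log\rho=\epsilon/(2T),\qquad \lambda_j=\rho e^{i\theta_j},\qquad
v_t=(\lambda_1^{-t},\dots,\lambda_m^{-t}).
\]
The event in Lemma \ref{l:dense} is unaffected by changing the signs of the
$\theta_j$, so it has probability at least $1-L^{-m}$ here too. We work on this
event. As $1-\rho^{-t}\le\epsilon/2$ for $t\le T$, every vector with unimodular
coordinates is within $\epsilon$ of one of $v_1,\dots,v_T$ in the maximum norm
$\|\cdot\|_\infty$.

Choose $s\le T$ such that $e_1=(1,\dots,1)-v_s$ has $\|e_1\|_\infty\le\epsilon$.
Suppose that $\|e_n\|_\infty\le\epsilon^n$. Each point of the closed unit disc is
the midpoint of two points of the circle, so $e_n=\epsilon^n(w+w')/2$ for some
$w,w'$ with unimodular coordinates. Choose $t_n,t_n'\le T$ with $v_{t_n}$ and
$v_{t_n'}$ within $\epsilon$ of $w$ and $w'$. Then
$e_{n+1}=e_n-\epsilon^n(v_{t_n}+v_{t_n'})/2$ has
$\|e_{n+1}\|_\infty\le\epsilon^{n+1}$. The series
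\[
\psi(z)=\sum_{n\ge1}\frac{\epsilon^n}{2}\big(z^{t_n}+z^{t_n'}\big)
\]
defines a real polynomial of degree at most $T$, with $\psi(0)=0$ and
$|\psi|_{1/2}\le\kappa_0$. Since $e_n\to0$, the real polynomial $1-z^s-\psi(z)$
vanishes at every $1/\lambda_j$, and hence at their conjugates. Model
(\ref{seasonal}) now shows that $\underline R(\theta)\ge\epsilon/(2L^{3m})$. Taking
$c$ small and $C$ large gives all the stated bounds. \hfill$\square$

\section{Lemmas}\label{a:lem}

Assumption \ref{ass} is in force in this appendix, and $K$ is a positive constant
whose value may change from line to line. A bound similar to part (ii) of the first
lemma appears in Lemma 3.7 of \cite{rs}.

\begin{lemma}\label{l:scalar}
$\mathrm{(i)}$ For $\delta\in(0,1)$,
$E|1+a\eta|^\delta=1-\delta(1-\delta)a^2/2+o(a^2)$ as $a\to0$.

$\mathrm{(ii)}$ The constant $C_0$ in (\ref{constants}) is finite.

$\mathrm{(iii)}$ $E\log(1+2ca\eta+a^2\eta^2)\ge0$ for all $a\in\R$ and
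$|c|\le c_0$.
\end{lemma}

\begin{proof}
(i) The function $(|1+x|^\delta-1-\delta x)/x^2$ is bounded and tends to
$-\delta(1-\delta)/2$ at zero. Apply dominated convergence.

(ii) Let $K$ bound the density of $\eta$. For $a\ne0$ and $0<x\le1/2$, Chebyshev's
inequality and the density bound give
\[
\PP(|1+a\eta|<x)\le\min\{4a^2,2Kx/|a|\}
\le(4a^2)^{1/3}(2Kx/|a|)^{2/3}=(4Kx)^{2/3}.
\]
Integrating against $dx/x$ gives a bound that is free of $a$.

(iii) Put $x=a\eta$ and $w=2cx/(1+x^2)$, so that $1+2cx+x^2=(1+x^2)(1+w)$. We have
$|w|\le|c|\le(\log2)/3<1/2$, and hence $\log(1+w)\ge w-w^2$. Let
$a_1=\min(a^2,1)$. Since $Ew=-2cE\{x^3/(1+x^2)\}$ and $|x|^3/(1+x^2)\le x^2/2$, we
get $|Ew|\le|c|a_1$. Also $Ew^2\le4c^2a_1\le2|c|a_1$. Finally, by concavity and
monotonicity, $E\log(1+x^2)\ge a_1E\log(1+\eta^2)=3c_0a_1$. Adding these bounds
proves (iii).
\end{proof}

The next three lemmas are standard. The third is a discrete form of the inequality
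of \cite{lenglart}.

\begin{lemma}\label{l:sub}
Let the real variables $V_0$ and $V_1$ have the same law, let $V_0$ be
$\G$-measurable, and put $D=V_1-V_0$. If $ED^-<\infty$ and $E(D\mid\G)\ge0$, then
$D=0$ a.s.
\end{lemma}

\begin{proof}
Truncate $V_0$ and $V_1$ to $[-n,n]$. The difference of the truncated variables has
mean zero, and its positive and negative parts increase to those of $D$. Hence $D$
is integrable with $ED=0$, and so $E(D\mid\G)=0$. For the Lipschitz function
$F(v)=\sqrt{1+v^2}$, the same argument gives $E\{F(V_1)-F(V_0)\}=0$. Thus
$F(V_1)-F(V_0)-F'(V_0)D$ has mean zero. By strict convexity, it is positive unless
$D=0$.
\end{proof}

\begin{lemma}\label{l:exist}
If the recursion (\ref{adar}) started from zero satisfies
$\sup_tE|y_t|^\delta<\infty$ for some $\delta>0$, then (\ref{adar}) has a
stationary and ergodic solution with $E|y_t|^\delta<\infty$.
\end{lemma}

\begin{proof}
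The last $\max(p,q)$ observations form a Feller Markov chain. The time averages of
its laws are tight. Any weak limit point is invariant, and it has a finite moment
of order $\delta$ by Fatou's lemma. Almost every component in its ergodic
decomposition has such a moment as well.
\end{proof}

\begin{lemma}\label{l:leng}
Let $Y_n,H_n\ge0$, $0\le n\le N$, be integrable and adapted to $\{\G_n\}$, with
$Y_0\le H_0$. Suppose that $H_n$ is nondecreasing, that $H_n$ is
$\G_{n-1}$-measurable for $n\ge1$, and that $Y_n-H_n$ is a supermartingale. Then
$EY_N^\nu\le3EH_N^\nu$ for $0<\nu\le1/2$.
\end{lemma}

\begin{proof}
For $a>0$, stop at the last $n$ with $H_n\le a$, on the event $\{H_0\le a\}$.
Optional stopping and Markov's inequality give
$\PP(Y_N>a)\le\PP(H_N>a)+a^{-1}E\min(H_N,a)$. Integration against
$\nu a^{\nu-1}da$ yields $EY_N^\nu\le\{1+(1-\nu)^{-1}\}EH_N^\nu$.
\end{proof}

The following stability estimate is uniform in the period $s$. It allows
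$|r|_\delta$ to be large.

\begin{lemma}\label{l:stab}
For $\delta\in(0,1)$, there are an integer $N_0\ge1$ and $\kappa>0$, depending only
on $\delta$ and the law of $\eta$, with the following property. Let $s\ge1$ and
$N\ge N_0$ be integers, and let $\psi,\chi,r$ be real power series without constant
term such that
\begin{equation}\label{small}
N^{-\delta/2}|r|_\delta\le\kappa,\qquad
N^2(|\psi|_\delta+|\chi|_\delta)\le\kappa.
\end{equation}
Let $u\in\R$ and $\omega>0$. Put $x_t=0$ for $t\le0$ and, for $t\ge1$,
\[
x_t=u+x_{t-s}+\psi(B)x_t+\sigma_t\eta_t,\qquad
\sigma_t=\sqrt{\omega+N^{-1}\{x_{t-s}+r(B)(1-B^s)x_t+\chi(B)x_t\}^2}.
\]
Then $\sup_tE|x_t|^\delta<\infty$.
\end{lemma}

\begin{proof}
Let $\F_t=\sigma(\eta_j:j\le t)$. For $t\ge1$, put $d_t=u+\psi(B)x_t$ and
$\gamma_t=\sigma_t-N^{-1/2}|x_{t-s}|$. Put $d_t=\gamma_t=0$ for $t\le0$. These
variables are $\F_{t-1}$-measurable and square integrable, and for all $t$,
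\begin{equation}\label{incr}
\Delta_t:=x_t-x_{t-s}=d_t+(N^{-1/2}|x_{t-s}|+\gamma_t)\eta_t.
\end{equation}
Moreover, $|\gamma_t|\le\sqrt\omega+N^{-1/2}|r(B)\Delta_t|+|\chi(B)x_t|$.

Fix a horizon $T$. For a process $\{\xi_t\}$, write
\[
[\xi]=\sup_{t\le T}E\Big(\sum_{n=0}^{N-1}\xi_{t-ns}^2\Big)^{\delta/2}.
\]
By Minkowski's inequality, $[\,\cdot\,]$ is subadditive and
$[a(B)\xi]\le|a|_\delta[\xi]$. Define the finite numbers
\[
\mathcal X=\sup_{t\le T}E|x_t|^\delta,\qquad
\mathcal E=[\gamma]+N^{\delta/2}[d].
\]
Since $[x]\le N\mathcal X$, condition (\ref{small}) gives
\begin{equation}\label{loop1}
\mathcal E\le(N\omega)^{\delta/2}+(N|u|)^\delta+\kappa(\mathcal X+[\Delta]).
\end{equation}
We shall prove that
\begin{equation}\label{loop2}
\mathcal X+[\Delta]\le K_1\mathcal E,
\end{equation}
with $K_1$ depending only on $\delta$. For $\kappa=1/(2K_1)$, inequalities
(\ref{loop1}) and (\ref{loop2}) bound $\mathcal X$ uniformly in $T$, as required.

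Fix $t\le T$, and put $t_n=t-(N-n)s$ and $\G_n=\F_{t_{n+1}-1}$. We abbreviate the
subscript $t_n$ to $(n)$. Then $x_{(n)}$ and $\eta_{(n)}$ are $\G_n$-measurable,
$d_{(n)}$ and $\gamma_{(n)}$ are $\G_{n-1}$-measurable, and $\eta_{(n)}$ is
independent of $\G_{n-1}$. Let
\[
a_n=2(\gamma_{(n)}^2+Nd_{(n)}^2),\qquad H_n=\sum_{i=1}^na_i,
\]
so that $EH_N^{\delta/2}\le2\mathcal E$.

Compare $x_{(n)}$ with the unperturbed recursion
$\bar x_n=\bar x_{n-1}+N^{-1/2}|\bar x_{n-1}|\eta_{(n)}$, where $\bar x_0=x_{(0)}$.
By Lemma \ref{l:scalar}(i), we can choose $N_0$ so that, for $N\ge N_0$,
\[
E|\bar x_N|^\delta\le\Big(\max_\pm E|1\pm N^{-1/2}\eta|^\delta\Big)^N\mathcal X
\le e^{-\delta(1-\delta)/4}\mathcal X.
\]
By (\ref{incr}), the difference $D_n=x_{(n)}-\bar x_n$ satisfies $D_0=0$ and
\[
E(D_n^2\mid\G_{n-1})
\le(D_{n-1}+d_{(n)})^2+(N^{-1/2}|D_{n-1}|+|\gamma_{(n)}|)^2
\le(1+3/N)D_{n-1}^2+a_n.
\]
Lemma \ref{l:leng} with $Y_n=(1+3/N)^{-n}D_n^2$ and $\nu=\delta/2$ gives
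$E|D_N|^\delta\le K\mathcal E$, where $K$ is absolute. As $x_t=\bar x_N+D_N$,
taking the supremum over $t\le T$ yields
\begin{equation}\label{loop3}
\mathcal X\le e^{-\delta(1-\delta)/4}\mathcal X+K\mathcal E.
\end{equation}
In the same way, (\ref{incr}) gives
\[
E(x_{(n)}^2\mid\G_{n-1})\le(1+3/N)x_{(n-1)}^2+a_n,\qquad
E(\Delta_{(n)}^2\mid\G_{n-1})\le(2/N)x_{(n-1)}^2+a_n.
\]
Apply Lemma \ref{l:leng} to
$Y_n=(1+5/N)^{-n}(x_{(n)}^2+\sum_{i=1}^n\Delta_{(i)}^2)$, with $x_{(0)}^2+2H_n$ in
place of $H_n$. The result is $[\Delta]\le K(\mathcal X+\mathcal E)$, again with
$K$ absolute. Together with (\ref{loop3}), this proves (\ref{loop2}).
\end{proof}

\begin{lemma}\label{l:approx}
Let $g$ be a unit-root polynomial whose distinct roots $\lambda_1,\dots,\lambda_k$
satisfy (\ref{dioph}), and let $\delta\in(0,1)$. For every large $s\in\mathcal S$,
there is a stable polynomial $h_0$ with
$|1-z^s-gh_0|_\delta\le3ks^{1-\delta-\beta\delta}$.
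\end{lemma}

\begin{proof}
Let $\mu_j$ be the $s$th root of unity nearest to $\lambda_j$, so that
$|\mu_j-\lambda_j|\le(\pi/2)s^{-1-\beta}$. For large $s$, the $\mu_j$ are distinct
and form a set closed under conjugation. Hence
\[
f(z)=(1-z^s)\prod_{j=1}^k\frac{1-\lambda_jz}{1-\mu_jz}
\]
is a real polynomial. By partial fractions,
\[
f(z)-(1-z^s)=\sum_{j=1}^kb_jz\,\frac{1-z^s}{1-\mu_jz},\qquad
b_j=(\mu_j-\lambda_j)\prod_{i\ne j}\frac{\mu_j-\lambda_i}{\mu_j-\mu_i}.
\]
The last product tends to one, so $|b_j|\le2s^{-1-\beta}$ for large $s$. Each
quotient $(1-z^s)/(1-\mu_jz)$ has $s$ coefficients, all unimodular. Therefore
$|f-(1-z^s)|_\delta\le2ks^{1-\delta-\beta\delta}$.

It remains to correct the roots of $f$ by changes that are arbitrarily small in
$|\cdot|_\delta$. First, write $f(z)=f_1(z)\prod_j(1-\lambda_jz)$, and replace
$f_1(z)$ by the stable polynomial $f_1(\tau z)$, with $\tau<1$ close to one. The
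unstable roots are now $\lambda_1,\dots,\lambda_k$, all simple.

Next, let $G_n(z)=1-n^{-1}\sum_{i=1}^nz^i$. Its only zero in $|z|\le1$ is a simple
zero at $z=1$. For $|\lambda|=1$,
\[
|(1-\lambda z)G_n(\lambda z)-(1-\lambda z)|_\delta=2n^{-\delta}\to0.
\]
If $\lambda$ is a real unit root of the current polynomial, multiply that
polynomial by $G_n(\lambda z)$. If $\lambda$ is a non-real unit root, multiply it
by $G_n(\lambda z)G_n(\bar\lambda z)$. The coefficients stay real, the multiplicity
of $\lambda$ and of its conjugate rises by one, and all other new roots are stable.
By submultiplicativity, the change tends to zero as $n\to\infty$. Finitely many
such steps produce the multiplicities of $g$.
\end{proof}

The next lemma interpolates a delay by a zero-free function. Interpolation of this
kind, with its sign condition at real points, is classical in the theory of stable
controllers \citep{ybl}. What we need is a bound that grows slowly with $s$.

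\begin{lemma}\label{l:delay}
Let $\delta\in(0,1)$ and $s>\max(\ell,2)$, where $\ell$ is even or $s$ is odd.
There are a real polynomial $P$ and a real entire function $r$, with
$P(0)=r(0)=0$, such that
\[
z^\ell e^{P(z)}=z^s+(1-z^s)r(z),\qquad |r|_\delta\le Ks^{1-\delta}\log s,
\]
where $K$ depends only on $\ell$ and $\delta$.
\end{lemma}

\begin{proof}
For $\nu\in\mathbb Z/s\mathbb Z$, let $\tau_\nu\in(-\pi,\pi]$ be congruent to
$2\pi\nu/s$. Put $v_\nu=-\ell\tau_\nu$ if $|\tau_\nu|<\pi$, and $v_\nu=0$ if
$\tau_\nu=\pi$. The second case occurs only for even $s$, and then $\ell$ is even.
Thus
\[
e^{iv_\nu}=e^{-i\ell\tau_\nu},\qquad v_{-\nu}=-v_\nu,\qquad
|v_\nu|\le\pi\ell,\qquad \sum_\nu|v_{\nu+1}-v_\nu|\le4\pi\ell.
\]
We use Jackson's interpolation \citep[Chapter X]{zygmund}:
\[
S(\tau)=\sum_\nu v_\nu J(\tau-\tau_\nu),\qquad
J=|I|^2,\qquad I(\tau)=\frac1s\sum_{j=0}^{s-1}e^{ij\tau}.
\]
The kernel $J$ is even, nonnegative and of degree $s-1$. It equals one at $\tau_0$
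and zero at the other nodes, and $\sum_\nu J(\tau-\tau_\nu)\equiv1$. So $S$ is real
and odd, $S(\tau_\nu)=v_\nu$, and $|S|\le\pi\ell$.

For $|\tau|\le\pi$, summation by parts gives $|I(\tau)|\le K/(1+s|\tau|)$ and
$|I'(\tau)|\le Ks/(1+s|\tau|)$. Hence $|J'(\tau)|\le Ks/(1+s|\tau|)^2$. When
$\tau$ is within $\pi/s$ of $\tau_\nu$ on the circle,
\[
|S'(\tau)|=\Big|\sum_\mu(v_\mu-v_\nu)J'(\tau-\tau_\mu)\Big|
\le Ks\sum_{0<|j|\le s/2}\frac{|v_{\nu+j}-v_\nu|}{j^2}.
\]
Since $\sum_\nu|v_{\nu+j}-v_\nu|\le4\pi\ell|j|$, we obtain
$\int_{-\pi}^\pi|S'|\le K\log s$. For $n\ge1$, integration by parts now bounds the
$j$th Fourier coefficient of $S^n$ by $K^n\log s/(1+|j|)$. This coefficient
vanishes for $|j|\ge ns$.

Define $P$ by $P(e^{i\tau})=ie^{is\tau}S(\tau)$. Because $S$ is a sine polynomial
of degree less than $s$, $P$ is a real polynomial of degree less than $2s$, with
$P(0)=0$. The preceding coefficient bound gives
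\[
|P^n|_\delta\le K^ns^{1-\delta}\log s,\qquad n\ge1.
\]
The entire function $z^\ell e^{P(z)}-z^s=\sum_ja_jz^j$ vanishes at zero and at all
$s$th roots of unity. So its quotient $r$ by $1-z^s$ is entire with $r(0)=0$, and
the $a_j$ sum to zero over each residue class modulo $s$. Consequently
$r_j=-\sum_{i\ge1}a_{j+is}$. As $z^\ell P^n$ has degree less than $(2n+1)s$,
\[
|r|_\delta\le\sum_j\lfloor j/s\rfloor|a_j|^\delta
\le1+\sum_{n\ge1}\frac{2n\,|P^n|_\delta}{(n!)^\delta}
\le Ks^{1-\delta}\log s.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:dense}
Let $\theta$ be uniform on $(\R/2\pi\mathbb Z)^m$, and let $L\ge2$ be an integer.
With probability at least $1-L^{-m}$, for every $w\in\mathbb C^m$ with unimodular
coordinates there is an integer $1\le t\le L^{3m}$ such that
$\max_j|e^{it\theta_j}-w_j|\le2\pi/L$.
\end{lemma}

\begin{proof}
Let $\xi$ be an independent uniform point of the torus. The points $\xi+t\theta$,
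$1\le t\le L^{3m}$, are uniform and pairwise independent. Divide the torus into
$L^m$ cubes of side $2\pi/L$. The number of points in a given cube has mean
$L^{2m}$ and variance at most $L^{2m}$. By Chebyshev's inequality, it is zero with
probability at most $L^{-2m}$. So, with probability at least $1-L^{-m}$, every cube
is hit, and the points are $2\pi/L$-dense in the maximum metric. Translation by
$-\xi$ preserves this property.
\end{proof}

\end{document}
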